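# Optimal approximation for fair max-min diversification with any constant number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points of a metric space, divided into $m$ groups, and a quota for each group, fair max-min diversification asks for a subset that meets the quotas and has the largest possible minimum pairwise distance. Even for one group, no polynomial-time algorithm has approximation ratio below 2, unless P = NP. Ansari et al. recently obtained ratio 2 for two groups and ratio 4 for any constant number of groups, and asked whether ratio 2 is attainable for every constant $m$. We prove that it is. Our algorithm is deterministic, meets all quotas exactly, and runs in $n^{O(m)}$ time. It also handles lower and upper quotas and, more generally, every matroid constraint whose chains of cyclic flats have bounded length. For an unbounded number of groups, we give a quasi-polynomial-time algorithm which retains ratio 2 and misses each quota by at most one point.

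## 1 Introduction

Selecting a small and varied subset of a dataset is a basic step in data summarization, in recommendation, and in the construction of training sets. A standard formalization is *max-min diversification*: choose $k$ out of $n$ points of a metric space so that the closest two chosen points are as far apart as possible. The farthest-first greedy algorithm has approximation ratio 2, and achieving any smaller ratio is NP-hard [15].

A subset can be well spread and yet omit an entire class or demographic group. For this reason, Moumoulidou, McGregor and Meliou [13] introduced *fair max-min diversification*, in which the points are divided into $m$ groups and the solution must contain exactly $k_i$ points of the $i$-th group. The greedy algorithm now fails, since a point chosen for one group may be close to all the points of another. The main question about the problem is whether the quotas force a worse approximation ratio. It is usually posed for a constant number of groups and arbitrarily large quotas [1, 6, 11].

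### 1.1 Previous work

The algorithms of [13] have ratio 4 for two groups and $3m-1$ in general. Addanki et al. [1] reduced the latter to $m+1$, and proposed general matroid constraints as a further direction. Wang et al. [16] introduced the variant with lower and upper quotas, for which Adriaens and Tatti [2] obtained ratio $O(m/\sqrt{\log m})$ when $k\le m$.

Three recent papers give ratios independent of $m$ with exact quotas.

- Mahabadi, Narayanan and Sivashankar [11] obtain ratio 6 in time $2^{O(m2^m)}\mathrm{poly}(n)$, by local search.
- Mestre, Trinh and Wirth [12] study the rounding of the linear program of [1]. Among other results, they obtain ratio 4 in time $2^{O(k)}\mathrm{poly}(n)$, and show that no exactly fair rounding of that program does better.
- Ansari et al. [6], whose work is the closest to ours, obtain ratio 4 in polynomial time for every constant $m$, and ratio 2 for $m=2$. In their Section 6 they ask whether ratio 2 can be achieved for any constant number of groups, noting that this is open even for small $m$.

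Relaxed quotas were considered in [1], which achieves ratio 2 with the quotas met in expectation. It also achieves ratio 6 with a shortfall of $O(\sqrt{k_i\log m})$ points in group $i$.

Our techniques come from the theory of independent transversals. We use Haxell's alternating-tree argument [10], with a lexicographic measure of progress like those in the algorithms of Annamalai [5] and of Graf and Haxell [9]. Aharoni and Haxell [4] showed, by a topological argument, that weaker domination conditions suffice when the new points are drawn from suitable conflict-free sets. Aharoni and Berger [3] extended such existence theorems to matroids. In our setting the suitable conflict-free set is the unknown optimal solution, and the difficulty is to exploit it algorithmically. Our second algorithm also uses the idea of bounding the depth of an alternating search through geometric growth, as in [5, 14].

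### 1.2 Our contribution

We answer the question of [6] affirmatively. Specifically, we give two deterministic algorithms.

- A 2-approximation which meets all quotas exactly and runs in time $n^{O(m)}$ (Corollary 1). The ratio is optimal for every fixed $m$, unless P = NP. The result covers lower and upper quotas, and extends to a constant number of overlapping groups. It is a special case of a 2-approximation for an arbitrary matroid constraint, whose running time is polynomial whenever the chains of cyclic flats of the matroid have bounded length (Theorem 1).
- An algorithm for arbitrary $m$, running in time $k^{O(\log k)}\mathrm{poly}(n)$, which returns $k$ points, at least $k_i-1$ of them from group $i$. Their diversity is at least half that of the best exactly fair solution (Theorem 2).

The first algorithm is based on a local search that would succeed if all of its choices came from an optimal solution. There are far too many choices to guess. However, at any moment at most $m-1$ chosen points are waiting to enter the solution, and further progress requires only *these* to be optimal. We therefore explore all choices, and merge two branches whenever they have the same waiting points and have made the same progress. Only polynomially many branches survive.

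We do not determine whether ratio 2 is attainable in polynomial time with exact quotas when $m$ is unbounded.

**Organization of the paper.** Section 2 defines the problem and collects some elementary facts. Section 3 describes and analyzes the algorithm for exact constraints, and Section 4 the algorithm for many groups.

## 2 Preliminaries

Throughout, $X$ is a set of $n$ points with a metric $d$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$.

### 2.1 Problem definition

The *diversity* of $S\subseteq X$ is
$$\mathrm{div}(S)=\min\{d(x,y):x,y\in S,\ x\ne y\}.$$
In *fair max-min diversification*, $X$ is partitioned into groups $X_1,\dots,X_m$, with quotas $1\le k_i\le|X_i|$ whose sum is $k\ge2$. (Groups with quota zero can be deleted.) A set $S$ is feasible if $|S\cap X_i|=k_i$ for every $i$.

In the more general *matroid-constrained* problem, the feasible sets are the bases of a matroid of rank $k\ge 2$ on $X$, given by an independence oracle. Exact quotas correspond to a partition matroid. Distance evaluations and oracle calls take unit time.

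In both problems we fix a feasible set $O$ of maximum diversity, and let $\ell^*=\mathrm{div}(O)$. The set $O$ is used only in the analysis. A *2-approximation* is a feasible set of diversity at least $\ell^*/2$.

### 2.2 Conflicts

Our algorithms work with a guess $\ell>0$ of $\ell^*$. Two points *conflict* if their distance is less than $\ell/2$. In particular, every point conflicts with itself. A set is *conflict-free* if no two distinct points in it conflict. The *blockers* of a point $x$ in a set $S$ are the elements of
$$B_S(x)=\{y\in S: y\text{ conflicts with }x\}.$$
The triangle inequality gives the only property of the metric that we need.

**Fact 1.** *If $\ell\le\ell^*$, then every point of $X$ conflicts with at most one point of $O$. In particular, $O$ is conflict-free.*

Consider a procedure which, for a given $\ell$, either fails or returns a conflict-free set of the required kind.

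**Fact 2.** *If the procedure succeeds for every $\ell\le\ell^*$, then $O(\log n)$ executions and $O(n^2\log n)$ additional time yield a set of the required kind with diversity at least $\ell^*/2$.*

*Proof.* Sort the distinct positive distances. One of them is $\ell^*$, so the procedure succeeds on the smallest. By binary search, find a value $\ell$ on which it succeeds and which is either the largest value or is followed by a value on which it fails. Then $\ell\ge\ell^*$. ∎

### 2.3 Cyclic flats

Let $\mathrm{cl}$ denote closure in the matroid. A flat is *cyclic* if it is a (possibly empty) union of circuits; see [7]. For a flat $F$, let $\mathrm{cyc}(F)$ be the union of the circuits contained in $F$. Clearly, $F\subseteq F'$ implies $\mathrm{cyc}(F)\subseteq\mathrm{cyc}(F')$.

**Fact 3.** *Let $A$ be independent, $F=\mathrm{cl}(A)$ and $Z=\mathrm{cyc}(F)$. Then $Z$ is a cyclic flat of rank $|A\cap Z|$, and $F\setminus Z\subseteq A$.*

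*Proof.* Every $z\in F\setminus A$ lies on a circuit contained in $A+z$, and that circuit is contained in $Z$. Hence $F\setminus Z\subseteq A$, and $A\cap Z$ spans $Z$. A point $u\in\mathrm{cl}(Z)\setminus Z$ would lie on a circuit contained in $Z+u\subseteq F$, contrary to the definition of $Z$. So $Z$ is a flat. ∎

A point $y\in A$ belongs to $Z$ exactly when $A-y+z$ is independent for some $z\in F\setminus A$. Thus $F$ and $Z$ can be computed in $O(nk)$ time.

**Definition 1.** *The* depth *$h$ of the matroid is the largest integer for which there is a chain $X\supsetneq Z_0\supsetneq Z_1\supsetneq\dots\supsetneq Z_h$ in which $Z_0,\dots,Z_h$ are cyclic flats.*

**Fact 4.** *If the independence of a set $S$ depends only on the $m$ numbers $|S\cap X_i|$, then $h\le m-1$.*

*Proof.* It suffices to show that every cyclic flat $Z$ is a union of groups. Suppose that $u\in Z$ and $u'\notin Z$ are in the same group, and let $C\subseteq Z$ be a circuit containing $u$. Then $C-u+u'$ is also a circuit, so $u'\in\mathrm{cl}(Z)=Z$, a contradiction. ∎

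## 3 Algorithm for exact constraints

This section treats the matroid-constrained problem. Fix a guess $\ell$. We build a conflict-free base one point at a time. The task is therefore to turn a conflict-free independent set of size $s<k$ into one of size $s+1$.

The search operates on *states* $\Sigma=(S;x_1,\dots,x_r)$, with $r\ge0$. Here $S$ is the current solution, and $x_1,\dots,x_r$, called *pins*, are points waiting for their blockers to be replaced. For $1\le j\le r$ let $B_j=B_S(x_j)$, and for $0\le j\le r$ let
$$A_j=S\setminus(B_1\cup\dots\cup B_j),\qquad F_j=\mathrm{cl}(A_j),\qquad Z_j=\mathrm{cyc}(F_j).$$
A state must have the following properties.

- **(P1)** $S$ is conflict-free and independent, and $|S|=s$.
- **(P2)** For $i\ne j$, the pins $x_i$ and $x_j$ do not conflict.
- **(P3)** For $1\le j\le r$, we have $x_j\notin F_{j-1}$ and $\emptyset\ne B_j\subseteq Z_{j-1}$.

The *signature* of $\Sigma$ is the sequence $(|B_1|,\dots,|B_r|,\infty)$, and signatures are compared lexicographically. The *key* of $\Sigma$ consists of its sequence of pins and its signature. The set $S$ is not part of the key.

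A point $x$ is a *candidate* for $\Sigma$ if $x\notin F_r$, $B_S(x)\subseteq Z_r$, and $x$ conflicts with no pin. Procedure Move (Algorithm 1) applies a candidate to a state. A candidate that has blockers becomes a new pin. A candidate without blockers either enlarges $S$ or replaces a blocker of some pin. If that pin is left without blockers, it is applied in turn.

**Algorithm 1: Move$(\Sigma,x)$**, where $\Sigma=(S;x_1,\dots,x_r)$

1. If $B_S(x)\neq\emptyset$, return the state $(S;x_1,\dots,x_r,x)$.
2. Let $j\in\{0,\dots,r\}$ be the smallest index with $x\notin F_j$.
3. If $j=0$, return the set $S+x$.
4. Choose $y\in B_j$ on the unique circuit of $S+x$, and let $S'=S-y+x$.
5. If $|B_j|\ge2$, return the state $(S';x_1,\dots,x_j)$.
6. Return Move$((S';x_1,\dots,x_{j-1}),\,x_j)$.

Procedure Augment (Algorithm 2) tries every candidate, but it stores only the first state that it encounters with any given key.

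**Algorithm 2: Augment$(S_0)$**

1. Initialize a table with the state that has solution $S_0$ and no pins.
2. While the table contains an unprocessed state $\Sigma$, mark $\Sigma$ as processed and run Move$(\Sigma,x)$ for each candidate $x$ for $\Sigma$:
   - if the result is a set, return it;
   - if the result is a state whose key is not yet in the table, store that state.
3. Report failure.

The first lemma bounds the number of pins, and hence the size of the table.

**Lemma 1.** *In every state, $S\cap F_j=A_j$ for all $j$, the sets $B_1,\dots,B_r$ are pairwise disjoint, and $r\le h$.*

*Proof.* The first claim holds because $S$ is independent and $A_j\subseteq S$. By (P3), it follows that $B_j\subseteq S\cap F_{j-1}=A_{j-1}$, which gives disjointness.

Since $s<k$, we have $Z_0\subseteq F_0\ne X$. Moreover, $Z_j\subseteq Z_{j-1}$ for $j\ge 1$. This inclusion is strict, because the nonempty set $B_j$ is contained in $Z_{j-1}$ and is disjoint from $F_j$. By Fact 3, $Z_0,\dots,Z_r$ is a chain as in Definition 1. ∎

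The next lemma is the reason why states with equal keys may be merged. It assumes that the pins are optimal points, but it assumes nothing about the way in which $S$ was obtained.

**Lemma 2.** *Let $\ell\le\ell^*$. If all the pins of a state belong to $O$, then some point of $O$ is a candidate for that state.*

*Proof.* Let $Z=Z_r$. By Fact 3 and Lemma 1, the rank of $Z$ is $|A_r\cap Z|=|S\cap Z|$. As $O$ is independent,
$$|O\setminus Z|\ \ge\ k-|S\cap Z|\ >\ |S\setminus Z|.$$
By Fact 1, each point of $S\setminus Z$ conflicts with at most one point of $O$. Hence some $o\in O\setminus Z$ conflicts with no point of $S\setminus Z$. We check that $o$ is a candidate.

By its choice, $B_S(o)\subseteq Z$. Since $o$ conflicts with itself, $o\notin S\setminus Z$. Fact 3 gives $F_r\setminus Z\subseteq S\setminus Z$, and therefore $o\notin F_r$.

Finally, each pin $x_j$ conflicts with the points of the nonempty set $B_j\subseteq S\setminus F_r\subseteq S\setminus Z$. Thus $o\ne x_j$. Being distinct points of $O$, the points $o$ and $x_j$ do not conflict. ∎

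We now show that every move makes progress, whether or not its candidate is optimal.

**Lemma 3.** *Let $x$ be a candidate for $\Sigma=(S;x_1,\dots,x_r)$. Then Move$(\Sigma,x)$ returns either a conflict-free independent set of size $s+1$, or a state whose signature is smaller than that of $\Sigma$ and whose pins are among $x_1,\dots,x_r,x$.*

*Proof.* If $B_S(x)\ne\emptyset$, the definition of a candidate ensures that Line 1 returns a state. Its signature is smaller, since the entry $\infty$ in position $r+1$ is replaced by a finite number.

For $B_S(x)=\emptyset$ we prove a stronger claim, by induction on $r$. Either a set as in the statement is returned, or, for some $1\le i\le r$, the result is a state with pins $x_1,\dots,x_i$ and signature
$$(|B_1|,\dots,|B_{i-1}|,\,|B_i|-1,\,\infty).$$

Since $x$ has no blockers, $x\notin S$ and $S+x$ is conflict-free. The index $j$ of Line 2 exists because $x\notin F_r$. If $j=0$, then $x\notin\mathrm{cl}(S)$, so $S+x$ is independent. This covers the case $r=0$.

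If $j\ge1$, then $x\in\mathrm{cl}(A_{j-1})$, so the unique circuit $C$ of $S+x$ is contained in $A_{j-1}+x$. Since $x\notin\mathrm{cl}(A_{j-1}\setminus B_j)$, the circuit meets $B_j$. Thus the point $y$ of Line 4 exists, and $S'$ satisfies (P1).

The point $x$ conflicts with no pin, and by Lemma 1 the point $y$ blocks no pin other than $x_j$. Passing from $S$ to $S'$ therefore leaves $B_1,\dots,B_{j-1}$ unchanged and replaces $B_j$ by $B_j-y$. For $i<j$, the set $A_i$ becomes $A_i-y+x$. This set has the same closure as $A_i$, because $x,y\in C\subseteq A_i+x$. So $F_i$ and $Z_i$ are unchanged for all $i<j$.

If $|B_j|\ge2$, it follows that $(S';x_1,\dots,x_j)$ is a state, and the claim holds with $i=j$. Otherwise, $(S';x_1,\dots,x_{j-1})$ is a state with fewer than $r$ pins and with blocker sets $B_1,\dots,B_{j-1}$. The point $x_j$ is a candidate for it and has no blockers, so the claim follows by induction. ∎

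We can now prove the main result.

**Theorem 1.** *Max-min diversification over the bases of a matroid of rank $k$ and depth $h$ admits a deterministic 2-approximation algorithm with running time*
$$O\!\left(n^2\log n+(h+1)\,k\,(nk)^{h+1}\log n\right).$$

*Proof.* By Lemma 3, everything that Augment stores is a state, and any set that it returns is conflict-free, independent and of size $s+1$.

We first bound the running time, for an arbitrary guess. A key is a sequence of at most $h$ pairs $(x_j,|B_j|)$, by Lemma 1. The table, which we keep as a trie, thus holds at most $\sum_{r=0}^h(nk)^r\le2(nk)^h$ states. The candidates for a state are found in $O(nk)$ time. Each move goes through at most $h+1$ levels of recursion, each costing $O(k)$. Hence Augment runs in $O((h+1)(nk)^{h+1})$ time.

Now let $\ell\le\ell^*$, and suppose that Augment reports failure. Call a state *good* if all its pins belong to $O$. The final table contains a good state, namely the initial one. Let $\Sigma$ be a good state of smallest signature in the final table.

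By Lemma 2, some $o\in O$ is a candidate for $\Sigma$, so the algorithm executed Move$(\Sigma,o)$. That call did not return a set. By Lemma 3, it returned a good state $\Sigma'$ with a smaller signature than $\Sigma$. The final table contains a state with the same key as $\Sigma'$, that is, with the same pins and the same signature. This stored state is good and has a smaller signature than $\Sigma$, a contradiction.

Therefore, for every $\ell\le\ell^*$, calling Augment $k$ times, starting from the empty set, produces a conflict-free base. Fact 2 completes the proof. ∎

**Corollary 1.** *Fair max-min diversification with $m$ groups admits a deterministic 2-approximation algorithm with running time $O(n^2\log n+mk(nk)^m\log n)$. The same holds for feasible instances with the constraints $|S|=k$ and $a_i\le|S\cap X_i|\le b_i$. For every fixed $m$, no polynomial-time algorithm has a smaller ratio, unless P = NP.*

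*Proof.* Exact quotas are the case $a_i=b_i$. The feasible sets are the bases of a matroid, as observed in [8]. Indeed, let $S$ and $T$ be feasible and let $u\in(S\setminus T)\cap X_i$. If $|S\cap X_i|\le|T\cap X_i|$, then $u$ can be exchanged for a point of $(T\setminus S)\cap X_i$. Otherwise, some group $j$ has $|S\cap X_j|<|T\cap X_j|$, and $u$ can be exchanged for a point of $(T\setminus S)\cap X_j$. By Fact 4 this matroid has depth at most $m-1$, and Theorem 1 applies.

For $m=1$, the lower bound is the hardness result of [15]. For larger $m$, add $m-1$ singleton groups of quota 1, placing each new point at distance $\mathrm{diam}(X)$ from all other points. This does not change the diversity of any solution. ∎

Two further cases are worth recording. If the groups overlap, they divide $X$ into at most $2^m$ cells, and any constraint on group counts depends only on how many points are chosen from each cell. For constant $m$, we obtain a polynomial-time 2-approximation by applying Corollary 1 to each feasible vector of cell counts, of which there are at most $(k+1)^{2^m}$.

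Theorem 1 also gives polynomial time for matroids with no group structure. For example, in a paving matroid every circuit has at least $k$ elements. Every nonempty proper cyclic flat then has rank $k-1$, so $h\le1$.

## 4 Algorithm for many groups

We return to the partition $X_1,\dots,X_m$, now with $m$ arbitrary. The factor $n^{m}$ above is spent on ensuring that the waiting points belong to $O$, since a waiting point outside $O$ may rule out one more optimal point. If every quota is lowered by one, this loss can be charged to the groups, and the waiting points need not be guessed.

For $I\subseteq\{1,\dots,m\}$, write
$$X_I=\bigcup_{i\in I}X_i,\qquad S_I=S\cap X_I,\qquad k(I)=\sum_{i\in I}k_i.$$
Fix a guess $\ell$. The algorithm maintains a global conflict-free set $S$ such that
$$|S\cap X_i|\le k_i-1\quad\text{for all }i.\tag{1}$$
A *swap* replaces a point of $S$ by a point of the same group that has no blockers in $S$. Swaps keep $S$ conflict-free and preserve all group counts.

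The recursive procedure Free$(I,P)$ (Algorithm 3) performs swaps until it can return a point of $X_I$ with no blockers. It does not touch the groups in $I$, and it gives no new blockers to the points of the *protected* set $P$. Within an invocation, a point of $X_I$ is *open* if it conflicts with no point of $S_I\cup P$. The blockers of an open point lie outside $X_I$.

If some open point has a single blocker, the procedure tries to replace that blocker. If all open points have at least two, it works on a list $Q$ of open points simultaneously. We write $J(Q)$ for the set of groups that currently contain a blocker of some point of $Q$.

**Algorithm 3: Free$(I,P)$**

1. Let $Q$ be the empty list. If there is no open point, abort the guess.
2. If some open point $x$ has no blockers, return $x$.
3. If some open point $x$ has exactly one blocker $y$, say $y\in X_i$:
   - let $z=\text{Free}(I+i,\,P+x)$;
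   - if $z\in X_I$, return $z$; otherwise set $S\gets S-y+z$ and return $x$.
4. While some open point has at most one blocker in $X_{J(Q)}$, append one such point to $Q$.
5. Let $J=J(Q)$ and $z=\text{Free}(I\cup J,\,P\cup Q)$.
6. If $z\in X_I$, return $z$.
7. Choose a blocker $y$ of a point of $Q$ in the group of $z$. Set $S\gets S-y+z$, and go to Line 2.

Line 4 is reached only when every open point has at least two blockers. Each point appended there thus enlarges $J(Q)$, so the loop ends, and it ends with $J(Q)$ nonempty and disjoint from $I$. Consequently, every recursive call strictly enlarges $I$.

The following two lemmas describe a single invocation.

**Lemma 4.** *Free$(I,P)$ changes $S$ only by swaps in groups outside $I$, whose new points conflict with no point of $P$. The point that it returns lies in $X_I$ and, at that moment, conflicts with no point of $S\cup P$.*

*Proof.* We use induction on $m-|I|$. The inductive hypothesis covers the changes made inside recursive calls, and the cases in which $z$ is returned. The claim is clear for a point returned in Line 2.

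During the call in Line 3, the point $y$ stays in $S$ and $x$ gains no blockers. If $z\notin X_I$, then $z\in X_i$, and $z$ conflicts with no point of $S\cup P\cup\{x\}$. Replacing $y$ by $z$ is thus a swap of the required kind, and it leaves the open point $x$ without blockers.

During the call in Line 5, $S_J$ does not change. In Line 7 we have $z\in X_J$, so the point $y$ exists, and replacing it by $z$ is again a swap of the required kind. ∎

In particular, $S_I$ and the set of open points remain fixed throughout an invocation.

**Lemma 5.** *Whenever Line 5 is reached, every open point has at least two blockers in $X_J$, and $|Q|\le|J|$. An invocation reaches Line 5 at most $mk$ times.*

*Proof.* The first claim is the exit condition of Line 4.

By Lemma 4, Lines 5 and 7 give no new blockers to the points of $Q$. Let $Q=(q_1,\dots,q_t)$. When $q_j$ was appended, it had at most one blocker in the groups $J(q_1,\dots,q_{j-1})$. This remains true, because both its set of blockers and this set of groups can only shrink. When Line 5 is reached, $q_j$ has at least two blockers, so one of them lies in a group outside $J(q_1,\dots,q_{j-1})$. These $t$ groups are distinct, and hence $|Q|\le|J|\le m-1$.

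Points are never removed from $Q$, and each has at most $k$ blockers when it is appended. Every execution of Line 7 removes a blocker of one of them. So Line 7 is executed at most $(m-1)k$ times, and the last claim follows. ∎

To control the recursion, let $N(Y)$ denote the set of points of $O$ that conflict with some point of $Y$. Define the *slack* of an invocation as
$$\sigma(I,P)=k(I)-|N(S_I\cup P)|.$$
The slack is at most $k$, and it is fixed throughout the invocation. Since $|O\cap X_I|=k(I)$, at least $\sigma(I,P)$ points of $O$ are open.

**Lemma 6.** *Let $\ell\le\ell^*$, and consider an invocation with slack $\sigma\ge1$. A call made in its Line 3 has slack at least $\sigma$, and a call made in its Line 5 has slack at least $2\sigma$.*

*Proof.* Fact 1 gives $|N(Y)|\le|Y|$ for every set $Y$. By (1), the slack of a call in Line 3 is at least
$$\sigma+k_i-|S\cap X_i|-1\ \ge\ \sigma.$$

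Now consider Line 5. At least $\sigma$ points of $O$ are open, and by Lemma 5 each of them conflicts with at least two points of $S_J$. Each point of $S_J$ conflicts with at most one point of $O$. Therefore
$$|N(S_J)|\ \le\ |S_J|-\sigma\ \le\ k(J)-|J|-\sigma,$$
where the second inequality follows from (1). Lemma 5 also gives $|N(Q)|\le|Q|\le|J|$. The slack of the call is thus at least
$$\sigma+k(J)-|N(S_J)|-|N(Q)|\ \ge\ 2\sigma. \qquad ∎$$

**Theorem 2.** *For any number of groups, there is a deterministic algorithm with running time $O(n^2\log n)+k^{O(\log k)}\,n\log n$ which returns a set $S$ of $k$ points such that*
$$\mathrm{div}(S)\ge\ell^*/2\qquad\text{and}\qquad|S\cap X_i|\ge k_i-1\ \text{ for all }i,$$
*where $\ell^*$ is the optimum under the exact quotas.*

*Proof.* For a guess $\ell$, start with $S=\emptyset$. While some group $i$ has fewer than $k_i-1$ points in $S$, call Free$(\{i\},\emptyset)$ and add the returned point to $S$. By Lemma 4, this keeps $S$ conflict-free, increases the count of group $i$ by one, and preserves the other counts. So (1) is maintained. Afterwards, add arbitrary points without blockers, one at a time, until $|S|=k$.

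Suppose that $\ell\le\ell^*$. The last step succeeds, because by Fact 1 a set of fewer than $k$ points cannot block all of $O$. By (1), each top-level call has slack at least 1. By Lemma 6, so does every recursive call. Hence every invocation has an open point, and none aborts.

Since the slack never exceeds $k$, Lemma 6 also shows that a chain of nested calls contains at most $\log_2k$ calls made in Line 5. Let $T(L)$ be the largest number of invocations in a recursion tree whose chains contain at most $L$ such calls. An invocation makes at most one call in Line 3, and $I$ grows with each call. Thus at most $m$ invocations, including the root, are reached from the root through Line 3 alone. By Lemma 5,
$$T(0)\le m,\qquad T(L)\le m+m^2k\,T(L-1),$$
so $T(L)\le m(2m^2k)^L$. As $m\le k$, a top-level call generates $k^{O(\log k)}$ invocations. Each has $|P|<m$ and, apart from its recursive calls, takes $n\,k^{O(1)}$ time. There are fewer than $k$ top-level calls.

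So every guess $\ell\le\ell^*$ succeeds within $k^{O(\log k)}n$ time. We declare a guess to have failed if it aborts, exceeds this time bound, or cannot complete the last step. The theorem follows from Fact 2. ∎

The running time in Theorem 2 is polynomial in $n$, for any number of groups, whenever $k\le2^{O(\sqrt{\log n})}$. Its ratio cannot be improved unless NP has quasi-polynomial-time algorithms, since for $m=1$ the output is a solution to ordinary max-min diversification.
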